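# A chordality test decides which LWF chain graphs with latent and selection variables are Markov equivalent to ancestral graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a chain graph with the LWF Markov property be marginalized over one set of vertices and conditioned on another. We show that the resulting independence model is that of a DAG under marginalizing and conditioning exactly when certain undirected graphs, read from a canonical mixed graph, are chordal. The test and the construction of the DAG take polynomial time, and both extend to all chain mixed graphs. Under the AMP Markov property the same question is coNP-hard, even when the chain graph is only marginalized.

## 1 Introduction

Richardson (2001) asked when a chain graph, with the Markov property of Lauritzen, Wermuth and Frydenberg (LWF), has the independence model of a DAG with latent and selection variables. He proved that this happens precisely when it is Markov equivalent to a recursive causal graph. In his theorem only the DAG may have hidden variables. Here the chain graph may have them too, and this changes the answer. The chain graph

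$$a \to b - c \leftarrow l \to d \tag{1}$$

fails his criterion, yet its margin over $\{a,b,c,d\}$ is the model of a DAG. Recursive causal graphs also cease to suffice, since every ancestral graph model is now a candidate.

Theorem 4.4 answers the question for any LWF chain graph, and more generally any chain mixed graph, with arbitrary latent and selection variables. The criterion is a single chordality condition which can be tested in polynomial time. The theorem also says when the DAG needs latent variables and when it needs selection, and Richardson's equivalence is a special case. Theorem 5.1 shows that under the alternative (AMP) Markov property of Andersson et al. (2001), latent variables rule out a polynomial test unless P = NP.

Our criterion has the same form as that of Andersson et al. (1997) for a chain graph to be equivalent to a DAG, with no hidden variables on either side. Sadeghi (2016) introduced chain mixed graphs to represent marginalized and conditioned chain graphs. Meek and Sadeghi (2026) characterize Markov equivalence among such graphs. They represent each class by a graph that keeps only the arrowheads induced by its independence model, in the tradition of the largest chain graph of Frydenberg (1990). Our canonical graph rests on the same idea, though we do not use their results. We know of no earlier criterion for such a class to contain an ancestral graph.

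Section 3 proves that the chordality condition is sufficient. Section 4 proves that it is necessary and shows how to test it. Section 5 treats the AMP property.

## 2 Definitions and basic properties

### 2.1 Graphs and separation

Graphs are finite and have no loops. They may contain *lines* $x-y$, *arrows* $x\to y$ and *arcs* $x\leftrightarrow y$. A vertex $z$ is *anterior* to $t$ if there is a walk from $z$ to $t$, possibly of length zero, made of lines and of arrows pointing towards $t$. It is *strictly anterior* if such a walk contains an arrow. It is anterior to a set if it is anterior to a member.

A *chain mixed graph* is a graph in which no vertex is strictly anterior to itself. It is a *chain graph* if it has no arcs. It is *ancestral* if no arrowhead meets a line and neither end of an arc is anterior to the other. A *recursive causal graph* is an ancestral graph without arcs.

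A *section* of a walk is a maximal subwalk made of lines, possibly a single vertex. A section *emits* if an edge next to it on the walk is an arrow pointing away from it. A section which is neither first nor last, and does not emit, is a *collider section*. All others are *non-collider sections*. Following an emitted arrow along the walk shows that

> ($*$) an emitting section is strictly anterior to an endpoint or to a collider section.

A walk *connects given* $C$ if all its collider sections meet $C$ and no other section does. The model $\mathfrak I(\mathcal H)$ consists of the triples $\langle X,Y\mid C\rangle$ of disjoint sets for which no walk in $\mathcal H$ connects $X$ and $Y$ given $C$. This gives the LWF property for chain graphs, d-separation for DAGs and m-separation for ancestral graphs (Lauritzen and Sadeghi, 2018, Section 3.3).

The model $\mathfrak I[^S_L$ consists of the triples $\langle X,Y\mid Z\rangle$ which avoid $S\cup L$ and satisfy $\langle X,Y\mid Z\cup S\rangle\in\mathfrak I$. We call a model *representable* if it equals $\mathfrak I(\mathcal D)[^{S'}_{L'}$ for some DAG $\mathcal D$ and disjoint sets $S',L'$.

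A *collider path* is a path on which every inner vertex receives two arrowheads; a single edge qualifies. A walk with this property between distinct vertices can be shortened to a collider path. The undirected graph $(\mathcal F_W)^a$ joins two vertices of $W$ if a collider path of $\mathcal F$ joins them within $W$.

### 2.2 The observed model

Until the end of Section 4, $\mathcal H$ is a chain mixed graph on the disjoint union $V\cup S\cup L$, and

$$\mathfrak I=\mathfrak I(\mathcal H)[^S_L .$$

We write $X\perp Y\mid Z$ for membership of $\mathfrak I$. Juxtaposition denotes union, so that $A\setminus Tu$ means $A\setminus(T\cup\{u\})$. Distinct vertices $x,y$ are *separable* if $x\perp y\mid Z$ for some $Z$. For $W\subseteq V$, the undirected graph $M(W)$ joins $u,v\in W$ unless $u\perp v\mid W\setminus uv$.

We use four known facts.

**(F1)** The relation $\perp$ is symmetric, and $X\perp YW\mid Z$ is equivalent to each of the following:

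- $X\perp Y\mid Z$ and $X\perp W\mid YZ$ (*contraction*);
- $X\perp Y\mid Z$ and $X\perp W\mid Z$ (*composition*);
- $X\perp Y\mid WZ$ and $X\perp W\mid YZ$ (*intersection*).

In particular, the statements about pairs of vertices determine the model. Further, if $x\perp y\mid Z$ and $x\perp y\mid Zz$, then $x\perp yz\mid Z$ or $y\perp xz\mid Z$ (*weak transitivity*). These properties hold for $\mathfrak I(\mathcal H)$ by Lauritzen and Sadeghi (2018, Theorem 1) and Sadeghi (2017, Proposition 2), and they pass directly to $\mathfrak I$.

**(F2)** If $Z$ separates $X$ from $Y$ in $M(W)$, then $X\perp Y\mid Z$ (Lauritzen, 1996, Theorem 3.7).

**(F3)** Let $\mathcal F$ be ancestral, and let $W$ be the set of vertices anterior to $xyZ$. Then $\langle x,y\mid Z\rangle\in\mathfrak I(\mathcal F)$ if and only if $Z$ separates $x$ from $y$ in $(\mathcal F_W)^a$. Also $\mathfrak I(\mathcal F)$ is representable: replace each arc by a latent common parent and each line by a selected common child (Richardson and Spirtes, 2002, Theorems 3.18 and 6.3).

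**(F4)** The vertices of a chordal graph can be ordered, starting with any given complete set, so that the earlier neighbours of each vertex are pairwise adjacent. This follows by repeated use of Dirac's lemma (Lauritzen, 1996, Chapter 2).

Let $\mathrm{cl}(X)$ be the set of vertices of $V$ anterior in $\mathcal H$ to $X\cup S$. The first two parts of the next lemma are forms of the ordered stability properties of Sadeghi (2017).

**Lemma 2.1** *Let $z\in V\setminus xyZ$.*

(i) *If $x\perp y\mid Z$ and $z\in\mathrm{cl}(xyZ)$, then $x\perp y\mid Zz$.*

(ii) *If $x\perp y\mid Zz$, $z\notin \mathrm{cl}(xy)$, and $z$ is strictly anterior to no vertex of $Z$, then $x\perp y\mid Z$.*

(iii) *Any set separating $x$ and $y$ can be changed into $\mathrm{cl}(xy)\setminus xy$ by deleting and adding single vertices, so that every intermediate set separates them.*

*Proof:* (i) Put $C=Z\cup S$, and suppose that a walk connects $x$ and $y$ given $Cz$. Call a collider section *bad* if it misses $C$; it then contains $z$. Let $\gamma$ be an anterior path from $z$ to $xyC$ which meets this set only at its last vertex.

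If $\gamma$ ends in $C$, insert $\gamma$ followed by its reverse at an occurrence of $z$ in each bad section. Each bad section is thereby replaced by one collider section meeting $C$, and possibly some non-collider sections missing $C$. If $\gamma$ ends at $y$, follow the walk from $x$ as far as $z$ in the first bad section, if there is one, and continue along $\gamma$. The case in which $\gamma$ ends at $x$ is symmetric. In every case we obtain a walk connecting $x$ and $y$ given $C$.

(ii) A walk which connects given $Z\cup S$ but not given $Zz\cup S$ has $z$ in a non-collider section. By ($*$), $z$ is anterior to $x$ or $y$, or strictly anterior to $Z\cup S$. The hypotheses exclude both possibilities.

(iii) Delete the vertices outside $\mathrm{cl}(xy)$ by (ii), always choosing one that is strictly anterior to none of those remaining. Then add the missing vertices by (i). □

### 2.3 The canonical graph

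Write $z\preceq t$ if conditioning on $z$ never destroys an independence that involves $t$. That is,

$$x\perp y\mid Z\ \Longrightarrow\ x\perp y\mid Zz\qquad\text{whenever } t\in xyZ \text{ and } z\notin xyZ .$$

Destroyed independences are a standard means of excluding ancestral relations in causal discovery; see Claassen and Heskes (2011).

**Lemma 2.2**

(i) *The relation $\preceq$ is reflexive and transitive, and $z\in\mathrm{cl}(t)$ implies $z\preceq t$.*

(ii) *Suppose that $xyZ\subseteq W$, and that each $w\in W$ satisfies $w\preceq t$ for some $t\in xyZ$. Then $x\perp y\mid Z$ if and only if $Z$ separates $x$ from $y$ in $M(W)$.*

*Proof:* (i) Reflexivity is vacuous, and the last claim is Lemma 2.1(i). Let $z\preceq t\preceq s$ and $x\perp y\mid Z$, with $s\in xyZ$ and $z\notin xyZ$. If $t\in xyZz$, then $x\perp y\mid Zz$ is immediate. Otherwise $x\perp y\mid Zt$, and hence $x\perp y\mid Ztz$. By weak transitivity we may suppose that $x\perp t\mid Z$. Then $x\perp t\mid Zz$, and contraction gives $x\perp y\mid Zz$.

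(ii) One direction is (F2). For the other, use induction on $|W\setminus xyZ|$; the case $W=xyZ$ is the definition of $M(W)$. Suppose that $x\perp y\mid Z$, but that a path from $x$ to $y$ in $M(W)$ avoids $Z$. Take $w\in W\setminus xyZ$. Then $x\perp y\mid Zw$, so by induction $w$ lies on the path. By weak transitivity we may suppose that $x\perp w\mid Zy$. The part of the path from $x$ to $w$ now contradicts the induction hypothesis. □

The *canonical graph* $\mathcal G$ has vertex set $V$ and one edge for each inseparable pair $x,y$. This edge has an arrowhead at $y$ if and only if $y\not\preceq x$. Thus $\mathcal G$ depends only on $\mathfrak I$.

A *component* is a connected component of the graph formed by the lines of $\mathcal G$. Its vertices are equivalent under $\preceq$. Hence all edges within a component $\tau$ are lines, and all edges between $\tau$ and a given outside vertex have the same type. Vertices anterior to each other in $\mathcal G$ lie in one component.

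The *boundary* $\mathrm{bd}(\tau)$ is the set of $w$ such that $w\to b$ or $w\leftrightarrow b$ for some $b\in\tau$. The *completion* $\tau^*$ is the undirected graph on $\tau\cup\mathrm{bd}(\tau)$ which joins two vertices if they are adjacent in $\mathcal G$ or both lie in $\mathrm{bd}(\tau)$.

Let $U=\{z: z\preceq t\text{ for all }t\in V\}$. This is a union of components with empty boundary. Let $\mathrm{Ant}(X)$ consist of $U$ and the vertices anterior to $X$ in $\mathcal G$. Call $A$ an *anterior set* if $\mathrm{Ant}(A)=A$. If $X\ne\emptyset$, each $z\in\mathrm{Ant}(X)$ satisfies $z\preceq t$ for some $t\in X$.

**Lemma 2.3** *We have $\mathrm{cl}(X)\subseteq\mathrm{Ant}(X)$. If $x$ and $y$ are not adjacent in $\mathcal G$, then $x\perp y\mid \mathrm{Ant}(xy)\setminus xy$.*

*Proof:* By Lemma 2.2(i), $\mathrm{cl}(\emptyset)\subseteq U$. Any other $z\in\mathrm{cl}(X)$ has an anterior path to $X$ in $\mathcal H$ which avoids $S$. Consecutive vertices $p,q$ of $V$ on this path are inseparable, since the subpath between them has no collider section and has its inner vertices in $L$. They also satisfy $p\preceq q$. So $z$ is anterior to $X$ in $\mathcal G$.

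For the second claim, start from the separating set in Lemma 2.1(iii) and add the other vertices of $\mathrm{Ant}(xy)\setminus xy$ one at a time. □

## 3 Markov equivalence to an ancestral graph

Call a component $\tau$ *ordered* if $\tau^*$ is chordal, and in that case fix an ordering of $\tau^*$ as in (F4), starting with $\mathrm{bd}(\tau)$. The first vertex of $\tau$ is its *root*. Form $\mathcal G'$ from $\mathcal G$ by directing each line of each ordered component from its earlier to its later end. Chordal components are oriented in a similar way by Richardson (2001) and Zhang (2008).

**Theorem 3.1** *Suppose that $\tau^*$ is chordal for every component $\tau$ with non-empty boundary. Then $\mathcal G'$ is a maximal ancestral graph and $\mathfrak I=\mathfrak I(\mathcal G')$.*

Put $K(W)=(\mathcal G_W)^a$. The main step is to show that $K(A)=M(A)$ for every anterior set $A$. The first two lemmas do not use chordality.

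**Lemma 3.2** *Let $p$ and $c$ be adjacent in $\mathcal G$. There is a walk between them in $\mathcal H$ whose collider sections all meet $\mathrm{cl}(pc)\cup S$, and whose other sections lie in $L\cup\{p,c\}$. If the edge of $\mathcal G$ has an arrowhead at $c$, then a section containing $c$ neither emits nor contains $p$. The same holds with $p$ and $c$ exchanged.*

*Proof:* Since $p$ and $c$ are inseparable, a walk connects them given $S\cup(\mathrm{cl}(pc)\setminus pc)$. By ($*$) all its vertices are anterior to $pc\cup S$, which gives the first claim. If $c\not\preceq p$, then $c$ is anterior in $\mathcal H$ to neither $p$ nor $S$. So $c$ shares no section with $p$, and is strictly anterior to no vertex of the walk. □

**Lemma 3.3** *If $A$ is an anterior set, then $K(A)\subseteq M(A)$.*

*Proof:* Take a collider path of $\mathcal G$ between $u$ and $v$ within $A$, and concatenate the walks which Lemma 3.2 gives for its edges. At each inner vertex $c$ of the path, two end sections merge into a collider section containing $c$. By Lemma 3.2, no non-collider section of the result contains such a vertex $c$. Since $\mathrm{cl}(A)\subseteq A$, every collider section meets $A\cup S$, and every other section lies in $L\cup\{u,v\}$.

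Put $C=S\cup(A\setminus uv)$. Non-collider sections miss $C$, and a collider section which misses $C$ contains $u$ or $v$. Take a shortest subwalk between an occurrence of $u$ and an occurrence of $v$, both in sections that miss $C$. By minimality all its collider sections meet $C$. Hence it connects $u$ and $v$ given $C$. □

For the rest of this section we assume the hypothesis of Theorem 3.1.

**Lemma 3.4**

(i) *The root of an ordered component $\tau$ is adjacent to every vertex of $\mathrm{bd}(\tau)$, and is anterior in $\mathcal G'$ to every vertex of $\tau$.*

(ii) *The ends of a collider path $\pi$ of $\mathcal G$ are joined by a collider path whose inner vertices are roots of components containing inner vertices of $\pi$.*

(iii) *$(\mathcal G'_W)^a=K(W)$ for every $W\subseteq V$.*

*Proof:* (i) On a chordless path in $\tau^*$, no inner vertex is later than both its neighbours. So a shortest path within $\tau$ from the root to another vertex is increasing. Now take a shortest path from $w\in\mathrm{bd}(\tau)$ to the root with all other vertices in $\tau$. If it had inner vertices, its latest vertex would be one of them, which is impossible.

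(ii) Both neighbours of an inner vertex of $\pi$ lie in the boundary of its component. By (i) we may replace the inner vertices by their roots, one at a time, without changing the type of any edge. Shorten the resulting walk to a path.

(iii) Collider paths of $\mathcal G$ remain collider paths in $\mathcal G'$. Conversely, take a shortest collider path of $\mathcal G'$ from $u$ to $v$ within $W$, and suppose that it has inner vertices. Its inner edges are arcs, and so belong to $\mathcal G$.

Suppose that its first edge $u\to c$ was a line of a component $\tau$, and let $w$ follow $c$. Then $u$ and $w$ are earlier neighbours of $c$ in $\tau^*$. As $u\in\tau$, they are adjacent in $\mathcal G$. If $w=v$, this edge is a shorter path. Otherwise $c\leftrightarrow w$, hence $u\leftrightarrow w$, and $c$ can be omitted. So the first edge belongs to $\mathcal G$, and by symmetry so does the last. □

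The next proof adapts the induction by which Sadeghi and Lauritzen (2014) derive global from pairwise Markov properties.

**Lemma 3.5** *If $A$ is an anterior set, then $M(A)\subseteq K(A)$.*

*Proof:* Call a component $\tau\subseteq A$ *terminal* if $A\setminus\tau$ is an anterior set. If $B\subsetneq A$ is an anterior set, then $A\setminus B$ contains a terminal component.

We first observe that if $\tau$ is terminal, and distinct $u,v\in A\setminus\tau$ both have a $K(A)$-neighbour in $\tau$, then they are adjacent in $K(A)$. To see this, follow each of the two collider paths up to its first vertex in $\tau$. Its last edge has an arrowhead in $\tau$, so by Lemma 3.4(i) it may be redirected to the root. Join the two paths there.

A *piece* of $A$ is a terminal component or a single vertex. We claim that

$$X\perp Y\mid A\setminus XY$$

whenever $X,Y$ are disjoint pieces with no edge of $K(A)$ between them. The case of single vertices is the lemma. We use induction on $|A|$ and, for fixed $A$, on how many of $X,Y$ are not terminal components. For smaller anterior sets, (F2) extends the claim from pieces to arbitrary disjoint sets.

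If $A=\mathrm{Ant}(XY)$, then $A=\mathrm{Ant}(xy)$ for all $x\in X$ and $y\in Y$. The claim follows from Lemma 2.3 and intersection.

Otherwise choose a terminal component $\tau$ outside $\mathrm{Ant}(XY)$, and put $R=A\setminus XY\tau$. The induction hypothesis for $A\setminus\tau$ gives $X\perp Y\mid R$. By the observation above, we may suppose that $K(A)$ has no edge between $X$ and $\tau$. If $Y$ is a terminal component, the hypothesis for $A\setminus Y$ gives $X\perp\tau\mid R$. If it is not, the hypothesis for the pair $X,\tau$ gives $X\perp\tau\mid RY$. By composition or contraction respectively, $X\perp Y\tau\mid R$. Hence $X\perp Y\mid R\tau$. □

*Proof of Theorem 3.1:* If $u$ is anterior to $v$ in $\mathcal G'$, then $u\preceq v$. So neither end of an arc is anterior to the other. A closed anterior walk containing an arrow would lie within an ordered component, contradicting the ordering. The remaining lines lie in components with empty boundary, so no arrowhead meets them. Thus $\mathcal G'$ is ancestral.

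Fix $x,y,Z$. Let $A=\mathrm{Ant}(xyZ)$, and let $W$ be the set of vertices anterior to $xyZ$ in $\mathcal G'$. By Lemmas 2.2(ii), 3.3 and 3.5, $x\perp y\mid Z$ if and only if $Z$ separates $x$ from $y$ in $K(A)$. By (F3) and Lemma 3.4(iii), the statement belongs to $\mathfrak I(\mathcal G')$ if and only if $Z$ separates them in $K(W)$. We show that these two separations agree.

Let $B$ be the union of the components that meet $W$. If such a component is not ordered, it lies in $W$ and has empty boundary. If it is ordered, Lemma 3.4(i) shows that $W$ contains its root, and hence every vertex sending an arrow of $\mathcal G$ into it. Therefore $B$ is the set of vertices anterior to $xyZ$ in $\mathcal G$, and $A=B\cup U$. No edge joins $U\setminus B$ to $B$, so we may replace $K(A)$ by $K(B)$.

Now delete the vertices of $B\setminus W$ one at a time, always choosing a vertex $b$ with no $\mathcal G'$-child in the current set $W'$. This is possible because the children of a vertex outside $W$ are outside $W$. The vertex $b$ lies in an ordered component, so all edges of $\mathcal G'$ at $b$ within $W'$ have an arrowhead at $b$. By Lemma 3.4(iii), its neighbours in $K(W')$ are pairwise adjacent. By Lemma 3.4(ii), and because the roots lie in $W$, the graph $K(W'\setminus b)$ is an induced subgraph of $K(W')$. The deletion therefore does not affect whether $Z$ separates $x$ from $y$.

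This proves that $\mathfrak I=\mathfrak I(\mathcal G')$. Non-adjacent vertices are separable by construction, so $\mathcal G'$ is maximal. □

## 4 Markov equivalence to a DAG with latent and selection variables

### 4.1 Components whose completion is not chordal

The following argument extends the one used for chordless cycles in Lemma 4.5 of Richardson (2001).

**Lemma 4.1** *Suppose that $\mathfrak I=\mathfrak I(\mathcal D)[^{S'}_{L'}$ for a DAG $\mathcal D$, and let $\tau$ be a component. If $\mathrm{bd}(\tau)\neq\emptyset$ or $S'=\emptyset$, then $\tau^*$ is chordal.*

*Proof:* Since $\mathcal G$ depends only on $\mathfrak I$, we may take $(\mathcal H,S,L)=(\mathcal D,S',L')$. No vertex of $\tau$ lies in $\mathrm{cl}(\emptyset)$. This is clear if $S'=\emptyset$; otherwise it holds because $\mathrm{cl}(\emptyset)\subseteq U$ and components in $U$ have empty boundary.

Suppose that $\tau^*$ has a chordless cycle of length at least four. The boundary is complete, so the cycle meets $\tau$. Among its vertices in $\tau$, choose $b$ anterior in $\mathcal D$ to none of the others. Let $p,q$ be the neighbours of $b$ on the cycle. They are not adjacent in $\tau^*$. So they are separable, and one of them, say $p$, lies in $\tau$.

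For $w\in\mathrm{bd}(\tau)$ we have $b\not\preceq w$, so $b\notin\mathrm{cl}(w)$. Together with the choice of $b$, this gives $b\notin\mathrm{cl}(pq)$. Put $Z=\mathrm{cl}(pq)\setminus pq$. Then $p\perp q\mid Z$ by Lemma 2.1(iii), and $p\perp q\mid Zb$ because $b\preceq p$. By weak transitivity, $b$ is separable from $p$ or from $q$. But $b$ is adjacent to both in $\mathcal G$. □

### 4.2 Arcs of the canonical graph

**Lemma 4.2** *If $\mathcal H$ is a chain graph and $L=\emptyset$, then $\mathcal G$ has no arcs.*

*Proof:* Suppose that $p\leftrightarrow c$ in $\mathcal G$. The walk of Lemma 3.2 has more than one section, and so contains an arrow. The section at the tail of this arrow emits. It is thus a non-collider section and contains $p$ or $c$, contrary to that lemma. □

### 4.3 Computing the canonical graph

The definition of $\preceq$ refers to exponentially many statements. We now show that polynomially many suffice. Fix $z$ and $t$. Call a set $A$ a *witness* if $A=\mathrm{cl}(A)$, $t\in A$, $z\notin A$, and some $u,v\in A$ are adjacent in $M(Az)$ but not in $M(A)$.

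**Lemma 4.3** *We have $z\not\preceq t$ if and only if there is a witness of the form $\mathrm{cl}(tX)$ with $|X|\le4$.*

*Proof:* Any witness shows that $z\not\preceq t$. Conversely, suppose that $x\perp y\mid Z$ holds and $x\perp y\mid Zz$ fails, where $t\in xyZ$. The set $A=\mathrm{cl}(xyZ)$ omits $z$ by Lemma 2.1(i). By Lemma 2.2, $Z$ separates $x$ from $y$ in $M(A)$. By (F2), $Zz$ does not separate them in $M(Az)$. So $A$ is a witness.

Now let $A$ be a minimal witness, with its pair $u,v$. Consider the vertices of $A\setminus\mathrm{cl}(\emptyset)$ which are strictly anterior in $\mathcal H$ to no vertex of $A$. Divide them into *blocks* of mutually anterior vertices. Every vertex of $A\setminus\mathrm{cl}(\emptyset)$ is anterior to a block. It therefore suffices to show that at most two blocks avoid $tuv$.

Let $T$ be such a block. Then $A\setminus T=\mathrm{cl}(A\setminus T)$, this set is not a witness, and $M(A\setminus T)\subseteq M(A)$ by Lemma 2.1(ii). We claim that

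$$u\perp T\mid A\setminus Tu\qquad\text{or}\qquad v\perp T\mid A\setminus Tv. \tag{2}$$

Put $R=A\setminus Tuv$ and take $a\in T$. Lemma 2.1(ii) gives $u\perp v\mid R$ and $u\perp v\mid Ra$. By weak transitivity we may suppose that $v\perp a\mid Ru$. If $a'\in T$ is inseparable from $a$, then $v\perp a\mid Rua'$ by Lemma 2.1(i), and weak transitivity gives $v\perp a'\mid Ru$. Any two vertices of $T$ are joined in $\mathcal H$ by a path of lines avoiding $S$. Consecutive vertices of $V$ on that path lie in $T$ and are inseparable. So the independence spreads through $T$, and composition gives (2).

If three blocks avoid $tuv$, then two of them, $T_1$ and $T_2$, satisfy the same alternative in (2), say the second. Both $u\perp z\mid A\setminus u$ and $v\perp z\mid A\setminus v$ are false, since by contraction either would make $u,v$ non-adjacent in $M(Az)$. By (2) and composition, $v\perp z\mid A\setminus T_1v$ is also false.

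Let $a\in T_2u$. It is not adjacent to $v$ in $M(A)$, hence not in $M(A\setminus T_1)$. As $A\setminus T_1$ is not a witness, it is not adjacent to $v$ in $M(Az\setminus T_1)$ either. Weak transitivity now gives

$$z\perp a\mid A\setminus T_1a\qquad(a\in T_2u). \tag{3}$$

By intersection, $z\perp T_2\mid A\setminus T_1T_2$. By symmetry, $z\perp T_1\mid A\setminus T_1T_2$. Composition yields $z\perp T_1\mid A\setminus T_1$. Contraction with (3) for $a=u$ then yields $z\perp u\mid A\setminus u$, a contradiction. □

### 4.4 The characterization

**Theorem 4.4** *Let $\mathcal H$ be an LWF chain graph, or any chain mixed graph, and let $S,L$ be disjoint sets of its vertices. Let $\mathcal G$ be the canonical graph of $\mathfrak I=\mathfrak I(\mathcal H)[^S_L$. The following are equivalent:*

(i) *$\mathfrak I$ is the model of a maximal ancestral graph obtained by directing some of the lines of $\mathcal G$;*

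(ii) *$\mathfrak I=\mathfrak I(\mathcal D)[^{S'}_{L'}$ for some DAG $\mathcal D$ and some $S',L'$;*

(iii) *$\tau^*$ is chordal for every component $\tau$ of $\mathcal G$ with non-empty boundary.*

*When these conditions hold:*

(a) *$S'$ can be taken empty if and only if $\tau^*$ is chordal for every component;*

(b) *$L'$ can be taken empty if and only if $\mathcal G$ has no arcs, and this holds if and only if $\mathfrak I$ is the model of a recursive causal graph.*

*Given $\mathcal H$, $S$ and $L$, one can decide (ii) in polynomial time. If it holds, one can construct in polynomial time a DAG $\mathcal D$ for which each of $S'$ and $L'$ is empty whenever that is possible.*

*Proof:* The implication (iii) ⇒ (i) is Theorem 3.1, (i) ⇒ (ii) is (F3), and (ii) ⇒ (iii) is Lemma 4.1.

Let $\mathcal D$ be the DAG which (F3) builds from $\mathcal G'$. If every completion is chordal, then $\mathcal G'$ has no lines and $S'=\emptyset$. With Lemma 4.1 this proves (a). If $\mathcal G$ has no arcs, then $\mathcal G'$ is a recursive causal graph. By (F3), any recursive causal graph has a representation with $L'=\emptyset$. Lemma 4.2, applied to such a representation, shows in turn that $\mathcal G$ has no arcs. This proves (b).

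A single statement of $\mathfrak I$ can be tested in polynomial time by a reachability search in $\mathcal H$. The search records the current vertex, whether the current section was entered by an arrowhead, and whether that section has met the conditioning set. The adjacencies of $\mathcal G$ need one test per pair, by Lemma 2.1(iii). Its arrowheads need $O(|V|^6)$ tests in all, by Lemma 4.3. Testing chordality, ordering the components and building $\mathcal D$ also take polynomial time. □

If $\mathcal H$ is a chain graph and $L=\emptyset$, then Lemma 4.2 and part (b) show that (ii) holds exactly when $\mathfrak I$ is the model of a recursive causal graph. For $S=\emptyset$ this is the equivalence proved by Richardson (2001).

For the graph (1) with $L=\{l\}$, the only independences are $a\perp d\mid\emptyset$ and $b\perp d\mid ac$. The canonical graph has edges $a\to b$, $a\to c$, $d\to c$ and $b-c$. The completion of $\{b,c\}$ is chordal, and directing $c\to b$ gives an equivalent DAG.

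## 5 Chain graphs under the alternative Markov property

Under the AMP property, an inner vertex of a walk in a chain graph is a *collider* if it occurs as $\to c\leftarrow$, as $\to c\,-$, or as $-\,c\leftarrow$. A walk connects given $Z$ if its colliders lie in $Z$ and its non-colliders do not. The resulting model $\mathfrak I_{\rm AMP}(\mathcal C)$ is again determined by its statements about pairs (Lauritzen and Sadeghi, 2018, Corollary 1 and Section 3.3). In this section $\perp$ refers to this model, and every vertex counts as its own ancestor.

**Theorem 5.1** *Given a chain graph $\mathcal C$ and a set $L$ of its vertices, it is coNP-hard to decide whether $\mathfrak I_{\rm AMP}(\mathcal C)[^{\emptyset}_L$ is representable.*

Let $\varphi$ be a formula in conjunctive normal form with three literals per clause. We add a variable which occurs in no clause, so that $\varphi$ has either no satisfying assignment or at least two. We construct $\mathcal C$ and $L$ so that the model is representable exactly when there is none.

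### 5.1 The construction

The *ports* are latent vertices with no parents and no lines. There is one for each variable, there are two for each clause, and there are two more, the *hubs* $0$ and $1$. For each port $a$ other than a hub, and each hub $i$, there is an observed *sensor* $p(a,i)$ with $a\to p(a,i)\leftarrow i$.

A *gate* $g$ is specified by two ports $a_g,b_g$ and a set $P_g$ of sensors. The gates are listed in the following order.

1. For each port $a$ other than a hub, and for $i=0$ and then $i=1$, there is a gate with $a_g=a$, $b_g=1-i$ and $P_g=\{p(a,i)\}$. This sensor *belongs* to $g$ and is also written $p_g$. The gate with $i=0$ is called *opening*.

2. For each clause, let $e_1,e_2$ be its ports, and put $e_0=0$ and $e_3=1$. For $k=1,2,3$ there is a gate with $a_g=e_{k-1}$, $b_g=e_k$ and
$$P_g=\{p(e_{k-1},0),\ p(e_k,1),\ p(\xi,i)\},$$
where the $k$th literal asserts that the variable $\xi$ has value $i$. The undefined terms $p(0,0)$ and $p(1,1)$ are omitted.

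Each gate contributes latent vertices $m_g,m'_g$, an observed *switch* $w_g$, and observed *relays* $r_g,r'_g$. Its edges are

$$a_g\to m_g-w_g-m'_g\leftarrow b_g,\qquad m_g\to r_g,\qquad m'_g\to r'_g,\qquad p\to w_g\quad(p\in P_g).$$

There are two further observed vertices $x,y$, with $0\to x$ and $1\to y$. Order the observed vertices gate by gate, as $p_g$ (if present), $w_g$, $r_g$, $r'_g$, and put $x,y$ last. Finally add an arrow from each relay to every later observed vertex. The result $\mathcal C$ is a chain graph, and it can be built in polynomial time.

### 5.2 Walks to the hubs

Fix observed $u,v,Z$. Call a walk *open* if its non-colliders avoid $Z$ and its colliders are ancestors of $uvZ$.

An open walk between $u$ and $v$ yields a connecting one. For each collider outside $Z$, take a directed path from it to $uvZ$, stopping on first reaching this set. Start from $u$ along the last of these paths that ends at $u$, if any. Leave for $v$ along the first subsequent one that ends at $v$, if any. Insert those in between as return trips.

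Say that two vertices outside $Z$ are *linked* if an open walk, possibly of length zero, joins them. Open walks can be concatenated at a port. Call a gate $g$ *live* if $uvZ$ contains $r'_g$ or a later vertex. Then $m_g$ and $m'_g$ are ancestors of $uvZ$, and all earlier gates are live.

**Lemma 5.2**

(i) *If $p(a,i)$ is an ancestor of $Z$, then $a$ is linked to $i$.*

(ii) *If $g$ is live and $P_g\not\subseteq Z$, then $a_g$ is linked to $b_g$.*

(iii) *Each port of a live gate is linked to a hub.*

(iv) *A sensor or switch which belongs to a live gate, and is not in $Z$, is linked to both hubs.*

*Proof:* For (i), use $a\to p(a,i)\leftarrow i$. For (ii), use $a_g\to m_g-w_g-m'_g\leftarrow b_g$. If $w_g\in Z$, replace $w_g$ on this walk by $w_g\leftarrow p\to w_g$, with $p\in P_g\setminus Z$. For (iii), apply (i) or (ii) to the opening gate of the port, unless the port is itself a hub.

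For (iv), a sensor $p(a,i)\notin Z$ has parents $i$ and $a$, and $a$ is linked to $1-i$ by (ii). If $P_g$ contains a sensor outside $Z$, the two walks just found extend to $w_g$. Otherwise (i) links $a_g$ and $b_g$ to opposite hubs, and $w_g$ is linked to both of these ports. □

**Lemma 5.3** *If $\varphi$ is unsatisfiable, no observed set separates $x$ and $y$. If it is satisfiable, at least two do.*

*Proof:* Suppose that $x\perp y\mid Z$. All gates are live and the hubs are not linked. So each port is linked to exactly one hub, which we take as its value. In each clause $e_0$ and $e_3$ have different values, so one of its three gates has ports which are not linked. For this gate $P_g\subseteq Z$, by Lemma 5.2(ii). By Lemma 5.2(i), the corresponding literal is true.

Conversely, take a satisfying assignment. In each clause choose a true literal, say the $k$th, and give $e_j$ the value $0$ for $j<k$ and $1$ for $j\ge k$. Let $Z$ consist of all relays, the sensors $p(a,i)$ for which $a$ has value $i$, and the switches whose two ports have different values. Then $w_g\in Z$ implies $P_g\subseteq Z$.

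A walk connecting $x$ and $y$ given $Z$ uses no arrow out of a vertex of $Z$. Nor does it use $p\to w_g$ with $p\notin Z$, since the childless vertex $w_g$ would be a collider outside $Z$. So it can pass between distinct ports only through a sensor in $Z$, or through $m_g-w_g-m'_g$ with $w_g\notin Z$. Both moves preserve the value. The walk must pass from hub $0$ to hub $1$, so no such walk exists. Different assignments give different sets $Z$. □

### 5.3 The model of an unsatisfiable formula

**Lemma 5.4** *Suppose that $\varphi$ is unsatisfiable, that $u,v,Z$ are observed, and that $u$ precedes $v$. Then $u\perp v\mid Z$ if and only if, for some gate $g$, the vertex $u$ is a sensor or switch of an earlier gate and one of the following holds:*

(A) *$v=w_g$, and $Z$ contains all parents of $w_g$ and no vertex after $w_g$;*

(B) *$g$ is opening, $v=r_g$, and $Z$ contains all earlier relays and only vertices of earlier gates.*

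*Proof:* Suppose that $u\perp v\mid Z$. Relays are adjacent to all later vertices, and $u\ne x$ by Lemma 5.3. So $u$ is a sensor or switch, of a gate $h$ say. If $h$ were not live, $u$ and $v$ would be connected by one of

$$p_h\to w_h,\qquad p_h\leftarrow a_h\to m_h\to r_h,\qquad w_h-m_h\to r_h .$$

Hence $u$ is linked to both hubs, and so $v$ is linked to neither. By Lemma 5.2, $v$ is $w_g$ or $r_g$ for a gate $g$ which is not live. In particular $g$ comes after $h$, and $Z$ contains nothing after $r_g$. All gates before $g$ are live. Their relays lie in $Z$, since otherwise one of them would link $v$ to a hub.

If $v=w_g$, then $P_g\subseteq Z$, because every sensor is a child of a hub. Thus $a_g$ is linked to a hub. The walk $w_g-m_g\leftarrow a_g$ is therefore not open, so $r_g\notin Z$. This is (A).

If $v=r_g$, then $a_g$ is linked to no hub. By Lemma 5.2(iii) it is not a port of an earlier gate, so $g$ is opening. By Lemma 5.2(i), neither $p_g$ nor $w_g$ is in $Z$. This is (B).

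Conversely, up to its first collider a walk from $v$ goes against arrows, then along lines, then along arrows. If it connects, it uses no arrow out of a vertex of $Z$. In case (A) it can therefore reach only $m_g$, $w_g$, $m'_g$ and later observed vertices. In case (B) it can reach only $a_g$, $x$, $y$ and vertices of $g$ or later gates. None of these lies in $Zu$, so no walk connects $v$ and $u$. □

*Proof of Theorem 5.1:* Suppose that $\varphi$ is satisfiable and the model is representable. By Lemma 5.3 and Lemma 2.1(iii), applied to the representing DAG, there are $Z$ and $z$ with $x\perp y\mid Z$ and $x\perp y\mid Zz$. By weak transitivity, $z$ is separable from $x$ or $y$. But relays are parents of both, while sensors and switches are inseparable from both by Lemma 5.2(iv). This is a contradiction.

Now suppose that $\varphi$ is unsatisfiable. Define a graph $\mathcal F$ on the observed vertices by drawing $u\to v$ whenever $u$ precedes $v$ and the two are inseparable. For each opening gate, replace $p_g\to r_g$ and $w_g\to r_g$ by arcs. Then $\mathcal F$ is ancestral. By (F3), it suffices to show that its m-separations are those listed in Lemma 5.4.

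Take a non-adjacent pair $u,v$, with $v$ in the later gate $g$. The parents of $v$ in $\mathcal F$ are its observed parents in $\mathcal C$. Under (A) or (B), these lie in $Z$, and $v$ has no other edge within the set anterior to $uvZ$. So $Z$ m-separates $u$ and $v$.

Conversely, let $Z$ m-separate them, and let $r$ be the last relay before gate $g$. It is a child in $\mathcal F$ of every earlier vertex. The path $u\to r\to v$ forces $r\in Z$. The paths $u\to r\leftarrow q\to v$ then force into $Z$ every parent $q$ of $v$ that precedes $r$. If $v=w_g$ and $p_g$ is present, $u\to p_g\to w_g$ forces $p_g\in Z$. So $Z$ contains all parents of $v$.

Let $v=w_g$. If $Z$ contained a later vertex, $r_g$ would be an ancestor of $Z$. Then $u\to p_g\leftrightarrow r_g\leftrightarrow w_g$ would be m-connecting if $g$ is opening, and $u\to r_g\leftarrow w_g$ would be m-connecting otherwise. So (A) holds.

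Let $v=r_g$, so that $g$ is opening. If $Z$ contained a vertex outside the earlier gates, $p_g$ would be an ancestor of $Z$, and $u\to p_g\leftrightarrow r_g$ would be m-connecting. So (B) holds.

Thus the model is representable if and only if $\varphi$ is unsatisfiable. □

## 6 Discussion

With latent variables, the three usual interpretations of a chain graph behave differently. Multivariate regression chain graphs are ancestral graphs, so their models are always representable. For LWF chain graphs a chordality test decides the question. For AMP chain graphs the question is coNP-hard. The difference is visible in Lemma 2.1(iii). Under the LWF property any two sets separating a pair are joined by single-vertex steps through separating sets, whereas in Section 5 each satisfying assignment gives an isolated separating set.

We have not shown that the AMP problem belongs to coNP, and Theorem 5.1 says nothing about AMP chain graphs without latent variables. All the results concern independence models; they do not assert that the corresponding families of distributions coincide.

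## References

Andersson, S. A., D. Madigan, and M. D. Perlman (1997). On the Markov equivalence of chain graphs, undirected graphs, and acyclic digraphs. *Scand. J. Statist. 24*, 81–102.

Andersson, S. A., D. Madigan, and M. D. Perlman (2001). Alternative Markov properties for chain graphs. *Scand. J. Statist. 28*, 33–85.

Claassen, T. and T. Heskes (2011). A logical characterization of constraint-based causal discovery. In *Proceedings of the 27th Conference on Uncertainty in Artificial Intelligence*, pp. 135–144.

Frydenberg, M. (1990). The chain graph Markov property. *Scand. J. Statist. 17*, 333–353.

Lauritzen, S. (1996). *Graphical Models.* Oxford: Clarendon Press.

Lauritzen, S. and K. Sadeghi (2018). Unifying Markov properties for graphical models. *Ann. Statist. 46*, 2251–2278.

Meek, C. and K. Sadeghi (2026). Characterizing and identifying separable graphical models. arXiv:2607.01057.

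Richardson, T. (2001). Chain graphs which are maximal ancestral graphs are recursive causal graphs. Note dated January 17, 2001.

Richardson, T. and P. Spirtes (2002). Ancestral graph Markov models. *Ann. Statist. 30*, 962–1030.

Sadeghi, K. (2016). Marginalization and conditioning for LWF chain graphs. *Ann. Statist. 44*, 1792–1816.

Sadeghi, K. (2017). Faithfulness of probability distributions and graphs. *J. Mach. Learn. Res. 18*(148), 1–29.

Sadeghi, K. and S. Lauritzen (2014). Markov properties for mixed graphs. *Bernoulli 20*, 676–696.

Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence 172*, 1873–1896.
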